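# A Two-Thirds Limit for Marginal-Revenue Ad Auctions with Targeting Information

Claude

*Autonomous unpublished manuscript*

## Abstract

A publisher who privately observes an impression's audience segment faces advertisers with multidimensional valuations. The Information-Bundling Position Auction (IBPA) of Tunuguntla, Mela, and Pratt (2026) summarizes each advertiser by one revenue curve, and its stated guarantee is $1-1/e\approx63\%$ of optimal revenue. We show that this guarantee cannot be raised to two thirds. Our example has one slot and i.i.d. risk-neutral advertisers without budgets. It uses many advertisers, many segments, and valuations that are correlated across segments.

The example follows from an exact result. For large, segment-symmetric i.i.d. markets whose pooled revenue curve lies below a capped affine function, we determine the highest possible optimal revenue, for any slot effects. For segment-symmetric markets with $S$ identical slots, this determines IBPA's worst-case revenue loss to within a factor of $1+1/(4S)$. The loss is asymptotic to $1/\sqrt{2\pi S}$.

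**Keywords:** Display Advertising, Position Auctions, Marginal Revenue, Correlation Gap, Mechanism Design

## 1 Introduction

The value of an advertising impression depends on its audience segment, which the publisher often knows and the advertiser does not. A publisher who keeps this information private can screen advertisers with bundles of segments. The optimal auction is then a multi-item mechanism and is hard to describe.

Tunuguntla, Mela, and Pratt (2026), henceforth TMP, propose a simpler design. Their auction, IBPA, computes the most revenue obtainable from each advertiser at each ex-ante allocation probability. It then ranks advertisers by the slopes of these revenue curves. TMP's Theorem 5 states a guarantee of $1-1/e$ of optimal revenue.

This paper asks how much that guarantee could be improved. Its derivation compares IBPA with a relaxation in which supply constraints hold only on average. In the standard example where this comparison is tight, IBPA is an optimal auction. To limit the guarantee, one needs a *feasible* auction that earns far more than IBPA, although IBPA already uses optimal menus for each advertiser.

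We establish three results for markets whose priors are symmetric under cyclic shifts of equally likely segments. First, in large i.i.d. markets, we find the exact highest optimal revenue compatible with a capped affine bound on the revenue curve. Second, we exhibit a single-slot market in which IBPA earns less than $2/3$ of optimal revenue. The same limit applies to every auction design whose revenue is determined by the revenue curves. Third, with $S$ identical slots, the worst-case fraction of revenue lost lies between $L_S/(1+1/(4S))$ and the known bound $L_S=S^Se^{-S}/S!$.

We first review related work and explain the example informally. We then present the model and construction, state the results, and discuss their scope. All proofs are in the Web Appendix.

## 2 Background and Related Literature

### 2.1 The Marginal Revenue Framework

For single-dimensional bidders, maximizing marginal revenue is optimal (Myerson 1981; Bulow and Roberts 1989). Alaei et al. (2013) extend the method to general preferences. Using the correlation-gap bounds of Yan (2011), they obtain guarantees of $1-1/e$ for one unit and $1-1/\sqrt{2\pi S}$ for $S$ units. TMP adapt the method to segments drawn by nature.

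These are the closest earlier results. Yan's bounds are tight against the ex-ante relaxation. We know of no earlier example with quasi-linear bidders that approaches them against the optimal auction. Feng, Hartline, and Li (2020) study a related question: what a seller loses by knowing only the demand curves of bidders with non-linear utilities.

### 2.2 Multi-Item Pricing

Daskalakis, Papadimitriou, and Tzamos (2016) show that selling an item of privately known type is equivalent to a multi-item auction with additive bidders. Briest et al. (2010) and Hart and Nisan (2019) use correlated values on many scales to separate simple menus from optimal ones. We also use many scales, but we must bound the revenue of every menu. We do so with flows over incentive constraints, as in Cai, Devanur, and Weinberg (2016).

Our matching upper bound adapts the price-scaling argument of Chawla, Teng, and Tzamos (2019, Lemma 3.1). Hart and Nisan (2025) review related discounting arguments. The construction also borrows two ideas from group theory: finite models of processes on free groups (Bowen 2003) and mod-2 covers of graphs (Arzhantseva, Guentner, and Špakula 2012).

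## 3 Numerical Example and Intuition

Consider one slot and many i.i.d. advertisers. Let $R(s)$ be the most they pay in total when promised $s$ impressions in expectation, ignoring conflicts. IBPA earns approximately $\int_0^\infty R(s)e^{-s}ds$, and no auction earns more than $R(1)$.

**The standard curve.** For $R(s)=\min\{s,1\}$, these amounts are $0.632$ and $1$. Bidders with budgets could close this gap by each buying a small share of the impression. In TMP's model with symmetric segments they cannot: Theorem 3 shows that optimal revenue for this curve is at most $0.852$ in the limit.

**A shifted curve.** For $R(s)=0.103+\min\{s,1\}$, the amounts are $0.7351$ and $1.103$. Theorem 3 shows that a feasible auction can now approach the whole $1.103$.

In our market, advertisers differ in strength. Each values many ordinary segments and a few prized ones. Stronger advertisers want more ordinary segments and place higher values on their prized ones. An advertiser can imitate two kinds of slightly weaker advertiser.

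- The first kind has proportionally lower ordinary values, up to a cap. Some of the stronger advertiser's prized segments are hidden among its best ordinary segments. This imitation limits total revenue to $1.103$.
- The second kind has almost the same prized segments but different ordinary values. This imitation limits revenue to $0.103$ plus the quantity sold.

A feasible auction nearly reaches both limits by spreading its allocation over low-valued segments, so that the slot is almost always sold. The difficulty is to include both kinds of imitation without creating other profitable ones.

## 4 Problem Setup and Construction

### 4.1 Model

We use TMP's model. There are $S$ slots with effects $1=\alpha_1\ge\dots\ge\alpha_S\ge0$, and $\alpha_j=0$ for $j>S$. Segment $t\in[T]$ has probability $p_t$. Each of $A$ risk-neutral, quasi-linear advertisers independently draws a valuation $v_a\in\mathbb R_+^T$. Segment and advertiser click-through effects are absorbed into valuations. Priors have finite support unless stated otherwise.

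Let $\mathrm{Rev}^{\mathrm{OPT}}$ be the highest revenue of a feasible auction that is Bayesian incentive compatible (IC) and interim individually rational (IR).

A single-advertiser mechanism assigns each valuation an allocation $x\in[0,1]^T$ and a payment $\mu$. Utility is $v\cdot x-\mu$, where $v\cdot x=\sum_tp_tv_tx_t$. Write $|x|=\sum_tp_tx_t$. An auction induces such a mechanism for each advertiser, with $x_t$ equal to the expected slot effect received in segment $t$.

The *revenue curve* $\Phi_a(q)$ is the highest revenue of an IC and IR single-advertiser mechanism with $\mathbb E|x|\le q$. It is concave and nondecreasing. IBPA ranks advertisers by marginal revenue at independent uniform quantiles $q_a$, and its revenue is
$$
\mathrm{Rev}^{\mathrm{IBPA}}=\mathbb E\sum_j\alpha_j\cdot\big(j\text{th largest of }\Phi_1'(q_1),\dots,\Phi_A'(q_A)\big).\tag{1}
$$

A market is *segment-symmetric* if $p_t=1/T$ and each prior is invariant under cyclic shifts of the segments. This restriction avoids a difficulty in implementing (1). For general priors, a menu may meet the cap $q$ on average while exceeding it in some segment, and uniform quantiles may then be unable to reproduce its allocation. Under symmetry, averaging an optimal menu over shifts makes it meet the cap in every segment. We take (1) as the definition of IBPA's revenue throughout.

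For large markets we use
$$
y(s)=\mathbb E\,\alpha_{1+\mathrm{Poi}(s)},\qquad Y(s)=\int_0^sy=\mathbb E\sum_{j\le \mathrm{Poi}(s)}\alpha_j .
$$
The function $y$ is nonincreasing, and $0<y(s)<1$ for $s>0$. Fix rational numbers $r,b>0$ and $0\le c\le b$. Define $R(s)=\min\{c+rs,b\}$ and
$$
K=\min\left\{b,\ \inf_{0<u<1}\frac1u\left[c\ln\frac1{1-u}+\int_0^{ru}Y(b/z)\,dz\right]\right\}.\tag{2}
$$
An i.i.d. market is *$\varepsilon$-dominated* if its pooled revenue curve satisfies $A\Phi(s/A)\le R(s)+\varepsilon$ for $0\le s\le A$.

### 4.2 Templates

A template describes how an item's value changes between neighboring types. It consists of:

- Levels $h=n,\dots,N$, where $2\le n<N$. Lower levels are stronger. Their weights are $f_n=n$ and $f_h=1$ for $h>n$.
- Finitely many states $\sigma$ with positive rational masses $m(\sigma)$. Write $[x]=\sum_\sigma m(\sigma)x(\sigma)$.
- Scaled values $g_h(\sigma)\ge0$.
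- For each $h>n$ and $\lambda\in\{0,r\}$, a rational Markov kernel $P_h^\lambda$ that preserves $m$.

A *rearrangement* of a function $x$ on states is $Px$, for any Markov kernel $P$ that preserves $m$. The reversal of $P$ is $P^*(\sigma',\sigma)=m(\sigma)P(\sigma,\sigma')/m(\sigma')$.

A *route* is a sequence of steps between adjacent levels, each labeled by some $\lambda$. A $\lambda$-step down from $h$ to $h-1$ replaces $x$ by $(P_h^\lambda)^*x$. A $\lambda$-step up from $h-1$ to $h$ replaces $x$ by $P_h^\lambda x$. Let $x^w$ be the result of following route $w$.

A *plan* specifies allocations $x_h(\sigma)\in[0,1]$ and scaled prices $\mu_h>0$. Define
$$
G_{hj}(\tilde x)=[g_h\tilde x]-\frac hj\mu_j-\big([g_hx_h]-\mu_h\big),\qquad
D(\lambda)=[g_n]+\sum_{h>n}\big[(g_h-P_h^\lambda g_{h-1}-\lambda)_+\big].
$$
The first quantity is the scaled gain when level $h$ imitates level $j$. The second will bound profit when allocation costs $\lambda$ per unit. For $B>0$, a plan is *$B$-stable* if, for all $h$ and $j$:

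1. $\mu_h\le[g_hx_h]$.
2. $G_{hj}(\tilde x)\le B$ for every rearrangement $\tilde x$ of $x_j$.
3. $G_{hj}(x_j^w)\le0$ for every route $w$ from $j$ to $h$ with at most $N$ steps.

**Proposition 1.** *Given a $B$-stable plan and $\delta>0$, there are finitely many items of positive rational mass, and finitely many additive buyer types at each level, with the following properties.*

*(i) Each item is either regular or a marker, and the markers have total mass at most $\delta$. A level-$h$ type puts regular items of total mass $m(\sigma)$ in state $\sigma$ and values them at $g_h(\sigma)/h$ per unit mass. It also values a set of markers, called its own.*

*(ii) It is IC and IR to give each level-$h$ type its own markers, and each regular item in state $\sigma$ with probability $x_h(\sigma)$, at price $\mu_h/h$.*

*(iii) Let $\mathbb E_h$ average over the types at level $h$. For $\lambda\in\{0,r\}$, every IC and IR mechanism satisfies*
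$$
\sum_hf_h\,\mathbb E_h(\text{payment}-\lambda\cdot\text{allocated mass})\le D(\lambda)+8B+1 .
$$

*Proof.* See Web Appendix A.

### 4.3 The Extremal Template

**Parameters.** Let $V=\int_0^rY(b/z)\,dz$. Since $Y(b/z)$ strictly decreases in $z$, we have $K\ge\min\{b,V\}>rY(b/r)$. Choose $K_0$ with $rY(b/r)<K_0<K$ and a rational $\kappa\in(0,1)$. Put $W=b/(1-\kappa)$ and
$$
\eta=r\sup\{|Y(b/z)-Y(b/z')|:\ z,z'\in(0,r],\ |z-z'|\le r/n\}.
$$
By uniform continuity, $\eta\to0$ as $n\to\infty$. Take $n$ large enough that
$$
K_0-\eta>rY(b/r),\qquad \frac n{n+1}K-\eta>K_0.\tag{3}
$$

**States.** For a large integer $Z\ge N$, the states are $0,1,\dots,Z$ and a prized state $\star$. Set
$$
m(0)=Z,\qquad m(k)=\frac b{rk(k+1)}\ \ (k\ge1),\qquad m(\star)=\frac W{rZ},
$$
$$
g_h(k)=r\min\{k,h\},\qquad g_h(\star)=rZ.
$$

**Kernels.** The two kernels represent the two kinds of imitation in Section 3.

- Under $P_h^0$, each state $k\ge h$ moves to $\star$ with probability $1/Z$. State $\star$ moves to $0$ with probability $\frac bW\big(\frac1h-\frac1{Z+1}\big)$, which balances its inflow.
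- Under $P_h^r$, each state $k\ge1$ moves to $k-1$. State $\star$ moves to $0$ with probability $c/(Wh)$.

In both cases, state $0$ sends each other state the mass needed to preserve $m$. All remaining mass stays in place. These are valid kernels for large $Z$, because $m(k)$ decreases in $k\ge1$.

**Plan.** For $k\ge1$, let $\bar y_j(k)$ be the average of $y$ over
$$
I_j(k)=\left[\frac{bj}{r(k+1)},\frac{bj}{rk}\right].
$$
This interval has length $j\,m(k)$, and $\bar y_j(k)$ is nondecreasing in $k$. Using the formula for $m(k)$ at all positive integers, define
$$
C_j(i)=\sum_{k\ge i}m(k)\bar y_j(k)=\frac1jY\Big(\frac{bj}{ri}\Big),\qquad V_j=r\sum_{i=1}^jC_j(i),\qquad K_j=K_0+V_j-V.
$$
The plan is $x_j(0)=0$, $x_j(k)=\kappa\bar y_j(k)$, $x_j(\star)=1$, and $\mu_j=\kappa K_j$.

**Proposition 2.** *Let $H=\sum_hf_h/h$ and $D_0=W+b(1+\ln n)$. For every $N>n$ and all sufficiently large $Z$, this plan is $b$-stable, $\mu_h\ge\kappa(K_0-\eta)$ for all $h$, and*
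$$
D(0)\le bH+D_0,\qquad D(r)\le cH+D_0 .
$$

*Proof.* See Web Appendix A.

As $N$ grows, $H$ diverges while $D_0$ stays fixed. After division by $H$, the two bounds become the two pieces of $R$.

## 5 Theoretical Analysis

### 5.1 The Highest Revenue Compatible with a Revenue Curve

**Theorem 3.** *Fix any slot effects and rational $r,b>0$, $0\le c\le b$.*

*(i) For every $\varepsilon>0$ and all sufficiently large $A$, there is an $\varepsilon$-dominated, segment-symmetric i.i.d. market with $A$ advertisers and $\mathrm{Rev}^{\mathrm{OPT}}\ge K-\varepsilon$.*

*(ii) Along any sequence of $\varepsilon$-dominated, segment-symmetric i.i.d. markets with $\varepsilon\to0$ and $A\to\infty$,*
$$
\limsup\mathrm{Rev}^{\mathrm{OPT}}\le K,\qquad \limsup\mathrm{Rev}^{\mathrm{IBPA}}\le c+rY\Big(\frac{b-c}r\Big).
$$

*Proof.* See Web Appendix B.

Part (i) embeds the buyer of Section 4 in a large market. Part (ii) shows that an auction earning more than $K$ would yield a single-advertiser menu that violates the curve. The construction is therefore asymptotically optimal for each curve in this family.

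### 5.2 A Single Slot

**Theorem 4.** *There is a segment-symmetric i.i.d. market with one slot in which*
$$
\mathrm{Rev}^{\mathrm{IBPA}}<\tfrac23\,\mathrm{Rev}^{\mathrm{OPT}}.
$$
*There is also a one-segment market, with bounded but possibly continuous values, that has the same revenue curves and less than two thirds of the first market's optimal revenue.*

*Proof.* See Web Appendix B.

A design whose revenue depends only on the curves earns the same amount in both markets. It therefore cannot guarantee two thirds of optimal revenue.

### 5.3 Identical Slots

Let $\rho_S$ be the infimum of $\mathrm{Rev}^{\mathrm{IBPA}}/\mathrm{Rev}^{\mathrm{OPT}}$ over segment-symmetric markets with $\alpha_1=\dots=\alpha_S=1$.

**Theorem 5.** *For every $S\ge1$, with $L_S=S^Se^{-S}/S!$,*
$$
\frac{L_S}{1+1/(4S)}\le1-\rho_S\le L_S .
$$
*In particular, $1-\rho_S=(2\pi S)^{-1/2}+O(S^{-3/2})$.*

*Proof.* See Web Appendix B.

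The right inequality is the known correlation-gap bound, and the left inequality is new. For eight identical slots, they place the worst-case loss between $13.5\%$ and $14.0\%$.

## 6 Discussion & Conclusion

With one slot or identical slots, most of the loss allowed by the correlation-gap analysis can occur against a feasible auction. For one slot and symmetric segments, IBPA's true guarantee is at least $1-1/e$ and below $2/3$. We do not determine its exact value, because Theorem 3 covers only capped affine curves.

These are worst-case results. The priors are highly correlated across segments, and the numbers of segments and advertisers are very large. The results do not predict losses in TMP's empirical setting. They also do not cover independent segment values, or designs that use a separate allocation cap for each segment. They do show that guaranteeing two thirds requires either restrictions on the markets or a design whose revenue depends on more than one curve per advertiser.

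## References

Alaei, S., H. Fu, N. Haghpanah, and J. Hartline (2013), "The Simple Economics of Approximately Optimal Auctions," *FOCS*. arXiv:1206.3541.

Arzhantseva, G., E. Guentner, and J. Špakula (2012), "Coarse Non-Amenability and Coarse Embeddings," *Geometric and Functional Analysis*, 22.

Bowen, L. (2003), "Periodicity and Circle Packings of the Hyperbolic Plane," *Geometriae Dedicata*, 102.

Briest, P., S. Chawla, R. Kleinberg, and S. M. Weinberg (2010), "Pricing Randomized Allocations," *SODA*.

Bulow, J., and J. Roberts (1989), "The Simple Economics of Optimal Auctions," *Journal of Political Economy*, 97.

Cai, Y., N. Devanur, and S. M. Weinberg (2016), "A Duality-Based Unified Approach to Bayesian Mechanism Design," *STOC*. arXiv:1812.01577.

Chawla, S., Y. Teng, and C. Tzamos (2019), "Buy-Many Mechanisms Are Not Much Better than Item Pricing," *EC*. arXiv:1902.10315.

Daskalakis, C., C. Papadimitriou, and C. Tzamos (2016), "Does Information Revelation Improve Revenue?" *EC*.

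Feng, Y., J. Hartline, and Y. Li (2020, revised), "Selling to Non-linear Agents: A Demand-Based Auction," arXiv:2003.00545.

Hart, S., and N. Nisan (2019), "Selling Multiple Correlated Goods: Revenue Maximization and Menu-Size Complexity," *Journal of Economic Theory*, 183.

Hart, S., and N. Nisan (2025), "The Root of Revenue Continuity," arXiv:2507.15735.

Myerson, R. (1981), "Optimal Auction Design," *Mathematics of Operations Research*, 6.

Tunuguntla, S., C. F. Mela, and J. Pratt (2026), "Designing Ad Auctions with Targeting Information," arXiv:2601.09541.

Yan, Q. (2011), "Mechanism Design via Correlation Gap," *SODA*. arXiv:1008.1843.

## Web Appendix A: Proofs from Section 4

### Proof of Proposition 1

*Step 1: Represent the kernels by permutations.* Split the states into cells of a common mass that divides every $m(\sigma)P_h^\lambda(\sigma,\sigma')$. Form a base multigraph on the levels, with $M$ parallel edges of each label $\lambda$ between $h$ and $h-1$.

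Call a permutation of the cells *admissible* for an edge with kernel $P$ if it carries mass $m(\sigma)P(\sigma,\sigma')$ from each $\sigma$ to each $\sigma'$. Such permutations exist because $P$ preserves $m$. By symmetry within states, a uniformly random admissible permutation changes any given cell's state according to $P$. Its inverse does so according to $P^*$.

Free groups are residually finite. Hence there is a finite group $\Gamma$, with an element $\gamma_e$ for each base edge, in which no nonempty reduced word of length at most $N$ in the $\gamma_e^{\pm1}$ equals the identity.

Let $\Omega$ be the set of all tables $\omega$ that assign an admissible permutation $\omega(\gamma,e)$ to every pair $(\gamma,e)$. A *position* is a triple $(\gamma,\omega,\iota)$, where $\iota$ is a cell. Its state is that of $\iota$. Give positions equal masses, so that state $\sigma$ has total mass $m(\sigma)$. Going down edge $e$ applies the permutation
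$$
\Psi_e(\gamma,\omega,\iota)=(\gamma\gamma_e,\ \omega,\ \omega(\gamma,e)\iota),
$$
and going up applies its inverse.

Follow a uniformly random position along a non-backtracking walk of at most $N$ edges. Its group coordinates are distinct, so the table entries it uses are distinct and independent. Its states therefore form the stationary Markov chain that uses $P$ on down steps and $P^*$ on up steps. For the corresponding route $w$,
$$
\mathbb E\big(x(\text{initial state})\mid\text{final state}=\sigma\big)=x^w(\sigma).\tag{4}
$$

*Step 2: Define items and types.* The regular items are a copy of the set of positions. Let $\mathcal G$ be the multigraph whose vertices are pairs $(h,\pi)$, where $\pi$ is a bijection from regular items to positions. Each base edge $e$ between $h$ and $h-1$ joins $(h,\pi)$ to $(h-1,\Psi_e\pi)$.

Start at $(N,\mathrm{id})$ with an empty set $\zeta$ of edges of $\mathcal G$. Walk in $\mathcal G$, toggling an edge's membership in $\zeta$ whenever it is crossed. The *types* are the triples $(h,\pi,\zeta)$ reachable in this way. Moves are reversible, so each base edge gives a bijection between the types at its two levels. Type $(h,\pi,\zeta)$ assigns item $i$ the state of $\pi(i)$.

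The markers are pairs $(J,\beta)$, where $J$ is a set of edges of $\mathcal G$ and $\beta\in\{0,1\}$. Give them positive rational masses with sum at most $\delta$. Let $\Pr(J)$ be the probability of $J$ when each edge is included independently with probability $1/N$.

The type's own markers are $(J,|J\cap\zeta|\bmod2)$ for all $J$. It values the whole of such a marker at $4B\Pr(J)/h$, and all other markers at zero. This gives (i).

If $|\zeta\triangle\zeta'|=d$, a level-$h$ type with set $\zeta$ that receives the markers of $\zeta'$ loses value
$$
\frac{2B}h\big(1-(1-2/N)^d\big).\tag{5}
$$
This equals $4B/(Nh)$ for $d=1$ and is at least $B/h$ for $d>N$.

*Step 3: Check incentives.* IR follows from condition 1 of stability. Suppose $(h,\pi,\zeta)$ reports $(j,\pi',\zeta')$. Averaging its allocation within its own states gives a rearrangement $\tilde x$ of $x_j$. Its gain is $G_{hj}(\tilde x)/h$ minus (5). If $d>N$, this is nonpositive by condition 2.

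Suppose $d\le N$. If $(j,\pi')\ne(h,\pi)$, these are exactly the vertices of odd degree in $\zeta\triangle\zeta'$. That edge set therefore contains a simple path between them. If the vertices coincide, take the empty path. The path projects to a non-backtracking base walk of at most $N$ edges. By (4), $\tilde x=x_j^w$ for its route $w$, and condition 3 applies. This proves (ii).

*Step 4: Bound every mechanism.* Fix $\lambda$ and an IC and IR mechanism. Let $\langle\cdot,\cdot\rangle$ be the mass-weighted inner product, and let $U_h$ be average utility at level $h$.

For a type at level $h>n$ with values $v$ and allocation $x$, let $\bar v$ average the values of its $M$ neighbors at level $h-1$ along edges labeled $\lambda$. Each neighbor can imitate this type. Since base edges give bijections,
$$
U_{h-1}-U_h\ge\mathbb E_h\langle\bar v-v,x\rangle .
$$
Also, $\sum_hf_hU_h=NU_N+\sum_{h>n}(h-1)(U_{h-1}-U_h)$ and $U_N\ge0$. Payment is value minus utility, so the left side of (iii) is at most
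$$
\mathbb E_n\langle nv,x\rangle+\sum_{h>n}\mathbb E_h\langle hv-(h-1)\bar v-\lambda,\ x\rangle .
$$

The first term is at most $[g_n]+4B$. In the sum, bound each item's contribution by the positive part of its coefficient times its mass. By (5), markers contribute at most $4B/N$ per level, hence at most $4B$ in total.

For a uniformly random regular item, condition on its position's group coordinate and cell. Then $(h-1)\bar v$ is an average of $M$ independent bounded variables with mean $P_h^\lambda g_{h-1}$. As $M\to\infty$, the bound for regular items at level $h$ therefore tends to $[(g_h-P_h^\lambda g_{h-1}-\lambda)_+]$. Choose $M$ so that the total error is at most $1$. This proves (iii). ∎

### Proof of Proposition 2

*Step 1: Bound $D$.* We have $[g_n]\le W+r\sum_{i\le n}b/(ri)\le D_0$. State $0$ contributes nothing to $D(\lambda)$.

For $\lambda=0$, the difference $g_h-P_h^0g_{h-1}$ is zero for $1\le k<h$ and equals $r(h-1)/Z$ for $k\ge h$. The latter states contribute at most $b/Z$, and $\star$ contributes at most $b/h$. Since $Z\ge N$ and $H=1+\sum_{h>n}1/h$, we obtain $D(0)\le bH+D_0$.

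For $\lambda=r$, we have $g_h(k)-g_{h-1}(k-1)=r$ for every $k\ge1$. Only $\star$ contributes, by at most $c/h$. Hence $D(r)\le cH+D_0$.

*Step 2: Compute utilities.* Comparing a Riemann sum with its integral gives, for $0\le d\le j$,
$$
0\le\int_0^{rd/j}Y(b/z)\,dz-r\sum_{i=1}^dC_j(i)\le\frac{\eta d}j.\tag{6}
$$
Thus $K_0-\eta\le K_j\le K_0$, which gives the price bound.

All limits below are as $Z\to\infty$ with $N$ fixed. The scaled utility $[g_hx_h]-\mu_h$ tends to $W+\kappa(V-K_0)>0$. This gives condition 1. The limit also equals $W+\kappa(V_j-K_j)$ for every $j$. Hence, uniformly in $\tilde x$,
$$
G_{hj}(\tilde x)=-W(1-\tilde x(\star))+r\sum_{i=1}^h\sum_{k=i}^Zm(k)\tilde x(k)-\kappa V_j+\kappa K_j\frac{j-h}j+o(1).\tag{7}
$$

*Step 3: Bound arbitrary rearrangements.* States $i,\dots,Z$ have mass at most $b/(ri)$, and $\bar y_j$ is nondecreasing. Every rearrangement of $x_j$ therefore satisfies
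$$
\sum_{k=i}^Zm(k)\tilde x(k)\le\kappa C_j(i)+m(\star).
$$
There are three cases.

- If $h>j$, use $C_j(i)\le Y(b/r)/j$ for $i>j$. Then (7) is at most $\kappa\frac{h-j}j(rY(b/r)-K_j)+o(1)$, which is eventually negative by (3).
- If $h=j$, both $g_h$ and $x_h$ are nondecreasing in the order $0,1,\dots,Z,\star$. The rearrangement inequality gives $G_{hh}(\tilde x)\le0$ exactly.
- If $h<j$, then (7) is at most $\kappa K_j+o(1)$, which is eventually below $b$.

This proves condition 2, and condition 3 when $h\ge j$.

*Step 4: Follow a route.* Fix a route from $j$ to $h<j$. There are finitely many routes with at most $N$ steps, so it suffices to show that (7) has a strictly negative limit along this one.

Steps preserve $[x]$, so the transported allocation at state $0$ is at most $[x_j]/Z\to0$. By induction along the route, the allocation at $\star$ has a limit $\tau$, and the allocation at each fixed $k\ge1$ has a limit $\kappa\xi(k)$. Sums converge by dominated convergence.

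Initially $\tau=1$ and $\xi=\bar y_j$. Put $\xi(0)=0$ and $C(i)=\sum_{k\ge i}m(k)\xi(k)$. A step between $\ell$ and $\ell-1$ acts as follows.

| Step | New $\xi(k)$ | Decrease in $W\tau$ |
|---|---|---|
| $0$-step down | $\xi(k)$ | $b\tau/\ell-\kappa rC(\ell)$ |
| $0$-step up | $\xi(k)$ | $b\tau/\ell$ |
| $r$-step down | $\frac k{k+2}\,\xi(k+1)$ | $c\tau/\ell$ |
| $r$-step up | $\xi(k-1)$ | $c\tau/\ell$ |

Every step keeps $\xi$ nondecreasing and at most $1$. An $r$-step down replaces $C(i)$ by $C(i+1)$, and no other step increases $C$. Consequently, after at least $d$ downward $r$-steps,
$$
C(i)\le C_j(i+d)\quad\text{for all }i.\tag{8}
$$

Since $rC(\ell)\le b/\ell$, the inequality $\tau\le\kappa$ persists once it holds. If it holds at the end, the limit of (7) is at most $-W(1-\kappa)+\kappa K_j=-b+\kappa K_j<0$.

We may therefore assume that $\tau>\kappa$ throughout. Then no step increases $W\tau$. A $0$-step down decreases it by at least $\kappa(b/\ell-rC(\ell))$, and an $r$-step down decreases it by at least $\kappa c/\ell$.

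*Step 5: Count first descents.* For each $\ell=j,j-1,\dots,h+1$, mark the route's first step down from $\ell$. The marked steps occur in this order. Suppose $d$ of them are $r$-steps, and let $d_\ell$ count the marked $r$-steps before the one at level $\ell$.

At a marked $0$-step, (8) gives $C(\ell)\le C_j(\ell+d_\ell)$. Over these steps, the index $\ell+d_\ell$ runs through $j,j-1,\dots,d+h+1$. At the end of the route, (8) gives $\sum_{i\le h}C(i)\le\sum_{i=d+1}^{d+h}C_j(i)$.

These terms cancel all but the first $d$ terms of $V_j$ in (7). Therefore
$$
-\frac1\kappa\lim G_{hj}(x_j^w)\ \ge\sum_{\text{marked }0\text{-steps}}\frac b\ell+\sum_{\text{marked }r\text{-steps}}\frac c\ell+r\sum_{i=1}^dC_j(i)-K_0\frac{j-h}j.\tag{9}
$$

Each of the $j-h-d$ terms in the first sum exceeds $K_0/j$. If $d>0$, put $u=d/(j+1)$. The marked $r$-steps occur at distinct levels no greater than $j$, so the second sum is at least $c\ln\frac1{1-u}$. By (6), (2), and (3), the second and third sums total at least
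$$
Ku-\frac{\eta d}j>K_0\frac dj .
$$
Since $j-h\ge1$, the right side of (9) is positive. ∎

## Web Appendix B: Proofs from Section 5

### Proof of Theorem 3(i)

Choose $\kappa$, $K_0$, and $n$ so that (3) holds and $\kappa^2(K_0-\eta)\ge K-\varepsilon$. Choose $N$ so that $(D_0+8b+1)/H\le\varepsilon$. Then take $Z$ large and $\delta$ small, so that Proposition 2 applies and $\delta'=N(m(\star)+\delta)$ satisfies $e^{-\delta'}>\kappa$. Apply Proposition 1 with $B=b$.

*The market.* Split the items into $Q$ pieces of equal mass $\nu$. Make $\nu$ so small that no type values any piece above the plan's lowest price. Let the segments be the integers modulo $T=2^{Q+1}$, all equally likely. A *shift* $t_0$ places piece $i\in[Q]$ at segment $t_0+2^i$. The differences $2^i-2^{i'}$ for $i\ne i'$ are distinct modulo $T$, so two shifts share at most one segment.

Let $A\ge N\nu T/H$. Each advertiser has level $h$ with probability $f_h\nu T/(AH)$, and otherwise has zero valuation. Given its level, it draws a uniform type and a uniform shift. Its value on a segment is the value per unit mass of the piece placed there, or zero if there is none. This market is i.i.d. and segment-symmetric. Values and masses of bundles in Proposition 1 convert to this market by division by $\nu T$.

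*The revenue curve.* Restrict any IC and IR single-advertiser mechanism to one shift, and average its allocation over each item's pieces. Proposition 1(iii) applies to the result. The zero valuation pays at most zero. Thus, for $\lambda\in\{0,r\}$,
$$
A\,\mathbb E(\mu-\lambda|x|)\le\frac{D(\lambda)+8b+1}H .
$$
The right side is at most $b+\varepsilon$ for $\lambda=0$ and at most $c+\varepsilon$ for $\lambda=r$. The market is therefore $\varepsilon$-dominated.

*A feasible auction.* Each advertiser reports a type and shift, or opts out. Consider the piece that its report places on the realized segment.

- If the piece is in state $k\ge1$ and the reported level is $h$, draw a priority uniformly from $I_h(k)$.
- If the piece is in state $\star$ or belongs to an own marker, set the priority to zero.
- Otherwise, exclude the advertiser.

Assign slots in increasing order of priority, breaking ties at random.

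Under truthful reporting, level $h$ and state $k$ occur on a given segment with probability $f_hm(k)/(AH)$. Since $|I_h(k)|=h\,m(k)$, an advertiser's positive priorities have density at most $\sum_hf_h/(AHh)=1/A$. Priority zero has probability at most $\delta'/A$.

An advertiser with priority $s$ thus receives expected slot effect at least
$$
\mathbb E\,\alpha_{1+\mathrm{Bin}(A-1,(s+\delta')/A)}\ \longrightarrow\ y(s+\delta')\ge e^{-\delta'}y(s)>\kappa y(s).
$$
Convergence is uniform on the range $0\le s\le bN/r$ of priorities. For large $A$, every report therefore receives at least $\kappa$ times its allocation in Proposition 1(ii), on every segment. Withhold slots at random to obtain equality, and charge $\kappa\mu_h/(h\nu T)$.

Proposition 1(ii) gives IR and rules out profitable reports with the same shift. A report with another shift yields at most one valued piece, so its utility is nonpositive. An advertiser with zero valuation prefers to opt out. The auction is therefore IC and IR, and its revenue is
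$$
\frac\kappa H\sum_h\frac{f_h\mu_h}h\ge\kappa^2(K_0-\eta)\ge K-\varepsilon.\qquad∎
$$

### Proof of Theorem 3(ii)

Domination implies that every IC and IR single-advertiser mechanism satisfies
$$
A\,\mathbb E\mu\le b+\varepsilon,\qquad A\,\mathbb E(\mu-r|x|)\le c+\varepsilon.\tag{10}
$$
In particular, $\mathrm{Rev}^{\mathrm{OPT}}\le b+\varepsilon$.

Take one advertiser's interim menu $\{(x(v),\mu(v))\}$ in an optimal auction, and add the option $(0,0)$. For $0<\theta\le1$, form a new finite menu. For each option $(x,\mu)$ and each restriction $x'$ of $x$ to a subset of segments, offer $x'$ at price $\theta\mu+(1-\theta)r|x'|$.

Let $U_\theta(v)$ be the utility from this menu. It is piecewise affine in $\theta$, with derivative $-(\mu-r|x'|)$ at the chosen option for almost every $\theta$. That option's price minus $r|x'|$ equals $\theta(\mu-r|x'|)$. By (10), for $0<u<1$,
$$
A\,\mathbb E(U_{1-u}-U_1)\le\int_{1-u}^1\frac{c+\varepsilon}\theta\,d\theta=(c+\varepsilon)\ln\frac1{1-u}.
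$$

We have $U_1(v)=v\cdot x(v)-\mu(v)$. At $\theta=1-u$, the advertiser can restrict its original option to the segments with $v_t>ru$. Hence
$$
U_{1-u}(v)-U_1(v)\ge u\mu(v)-\min\{v,ru\}\cdot x(v),
$$
where the minimum is taken coordinatewise. Summing over advertisers gives
$$
u\,\mathrm{Rev}^{\mathrm{OPT}}\le(c+\varepsilon)\ln\frac1{1-u}+\int_0^{ru}\sum_tp_t\,\mathbb E\sum_ax_{at}\mathbf 1\{v_{at}>z\}\,dz.\tag{11}
$$

Now apply (10) to a posted price $z$ on every segment. By symmetry, $A\Pr(v_{at}>z)\le(b+\varepsilon)/z$ for each $t$. The number of advertisers above $z$ is binomial, and any $k$ advertisers receive total slot effect at most $\alpha_1+\dots+\alpha_k$.

The integrand in (11) is therefore at most $S$, and its upper limit is at most $Y(b/z)$. Take upper limits using the reverse Fatou lemma, and then take the infimum over $u$. This gives $\limsup\mathrm{Rev}^{\mathrm{OPT}}\le K$.

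For IBPA, let $y_A(s)=\mathbb E\,\alpha_{1+\mathrm{Bin}(A-1,s/A)}$. For $A>S$, it decreases from $1$ to $0$ on $[0,A]$. For large $A$, (1) and integration by parts give
$$
\mathrm{Rev}^{\mathrm{IBPA}}=\int_0^A\Phi'(s/A)\,y_A(s)\,ds=\int_0^AA\Phi(s/A)\,(-y_A'(s))\,ds\le\varepsilon+c+r\int_0^{(b-c)/r}y_A(s)\,ds .
$$
Since $y_A\to y$, the second claim follows. ∎

### Proof of Theorem 4

Take $r=1$, $c=0.103$, and $b=1.103$. With one slot, $Y(s)=1-e^{-s}$. By (2), $K=b$ provided that
$$
c\left(\ln\frac1{1-u}-u\right)\ge\int_0^ue^{-b/z}dz\qquad(0<u<1).\tag{12}
$$
Since $e^{-t}\le4/(e^2t^2)$ for $t>0$, the right side is at most $4u^3/(3e^2b^2)<0.149u^3$.

For the left side, let $F(u)=-\ln(1-u)-u-1.45u^3$. Then $F(0)=0$, and $F'(u)$ has the sign of $1-4.35u(1-u)$. The only interior local minimum is at
$$
u=\tfrac12\big(1+\sqrt{1-4/4.35}\big)=0.64182\ldots,
$$
where $F=0.0015\ldots>0$. Hence $F\ge0$, and the left side of (12) is at least $1.45cu^3>0.149u^3$.

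Thus $K=b$. Theorem 3 gives a sequence of markets with
$$
\limsup\frac{\mathrm{Rev}^{\mathrm{IBPA}}}{\mathrm{Rev}^{\mathrm{OPT}}}\le\frac{0.103+1-1/e}{1.103}<0.6665<\frac23 .
$$

Choose one with ratio below $2/3$, and let $\Phi$ be its curve. In a one-segment market with the same number of advertisers, give each the value $\Phi(q)/q$ for an independent uniform $q$. This value is bounded and nonincreasing in $q$. The market's revenue curve is $\Phi$, and its optimal revenue equals (1), by Myerson (1981) and Bulow and Roberts (1989). This proves the second statement. ∎

### Proof of Theorem 5

Let $X$ have the Gamma distribution with mean and variance $S$. For identical slots, $y(s)=\Pr(X>s)$, so $Y(s)=S-\mathbb E(X-s)_+$. For $s>S$,
$$
\mathbb E(X-s)_+\le\frac{\mathbb E(X-S)^2}{4(s-S)}=\frac S{4(s-S)} .
$$

Take $r=1$, $c=1/4$, and $b=S+1/4$. For $0<z<1$, we get $Y(b/z)\ge Y(S/z)\ge S-\frac z{4(1-z)}$. Therefore
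$$
\frac14\ln\frac1{1-u}+\int_0^uY(b/z)\,dz\ge\Big(S+\frac14\Big)u,
$$
and $K=b$. Also, $Y(S)=\mathbb E\min\{\mathrm{Poi}(S),S\}=S(1-L_S)$. Theorem 3 yields
$$
\rho_S\le\frac{1/4+S(1-L_S)}{S+1/4}=1-\frac{L_S}{1+1/(4S)} .
$$

The other inequality is the argument of Alaei et al. (2013). It uses the following consequence of Yan (2011, Lemmas 4.2–4.4). Suppose elements have weights $w_a\ge0$ and are independently active with probabilities $\hat q_a$, where $\sum_a\hat q_a\le S$. Then the expected sum of the largest $S$ active weights is at least $(1-L_S)\sum_a\hat q_aw_a$.

Let $\hat q_a$ be advertiser $a$'s ex-ante allocation in an optimal auction. Then $\sum_a\hat q_a\le S$ and $\mathrm{Rev}^{\mathrm{OPT}}\le\sum_a\Phi_a(\hat q_a)$. Ignore advertisers with $\hat q_a=0$. Call $a$ active when $q_a\le\hat q_a$. Its expected marginal revenue given this event is $w_a=\Phi_a(\hat q_a)/\hat q_a$.

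Serving up to $S$ active advertisers with the largest weights yields expected marginal revenue at least $(1-L_S)\mathrm{Rev}^{\mathrm{OPT}}$. Expression (1) maximizes marginal revenue at every quantile profile, so it is at least as large. Stirling's formula gives the asymptotic statement. ∎
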